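# The Length of the Solution Path of Convex Quadratic Optimization with Indicators Over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex quadratic optimization with $n$ indicator variables can be solved in $O(n^2)$ time when the support graph of the Hessian is a tree. We ask how many different solutions appear as the tuning parameters of such a problem vary. The answer is governed by the tree-depth $h$ of the support graph. With $d$ parameters, which may enter the Hessian as well as the penalties, the solution path visits $n^{O(dh)}$ supports, and this exponent is tight up to a constant factor. For one parameter, the worst case over all trees is therefore $n^{\Theta(\log n)}$. It is attained by tridiagonal Hessians with penalty weights arbitrarily close to uniform. It is also attained by robust inference in a time-homogeneous Gaussian hidden Markov model when only the process variance varies. We prove the same bound, $n^{\Theta(\log n)}$, for the lasso path with a tridiagonal or tree-structured Gram matrix.

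## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite, let $c\in\mathbb R^n$, and let $\lambda\in\mathbb R^n_{\ge0}$. Consider the problem

$$
\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ \tfrac12x^\top Qx+c^\top x+\lambda^\top z\qquad\text{s.t.}\quad x_i(1-z_i)=0,\quad i=1,\dots,n. \tag{1}
$$

Bhathena, Fattahi, Gómez and Küçükyavuz [9] solve Problem (1) in $O(n^2)$ time when the off-diagonal nonzeros of $Q$ form a tree. Their algorithm is fast because the optimal cost of a subtree, as a function of its root variable, has only linearly many pieces.

In applications, the data $(Q,c,\lambda)$ also depend on tuning parameters, and one wants the solutions for all their values. *How many pieces does the problem have as a function of these parameters?*

The simplest case is the **weighted path**, where $\lambda=tw$ for fixed weights $w>0$ and a scalar $t>0$. The optimal cost is concave and piecewise linear in $t$. With equal weights it has at most $n+1$ pieces, one for each cardinality. With unequal weights, or with a parameter inside $Q$, this argument fails.

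We show that the worst case over trees is $n^{\Theta(\log n)}$, so it is neither polynomial nor exponential. More precisely, it is $n^{\Theta(dh)}$ for $d$ parameters and tree-depth $h$ (Theorem 1 and Corollary 1).

### 1.1 Gaussian hidden Markov models

The main application in [9] is to estimate hidden states $x_1,\dots,x_T$ from observations $y_{j,u}$ of $x_u$, some of which are outliers. With coefficients that do not depend on time, as in the experiments there, the estimator minimizes

$$
\frac1{\sigma^2}\sum_{u=1}^T(x_u-x_{u-1})^2+\sum_{u=1}^T\sum_j\min\Big\{\frac{(y_{j,u}-x_u)^2}{\nu^2},\ \lambda\Big\}+\gamma\|x\|_0,\qquad x_0=0. \tag{2}
$$

Each truncated square is modeled by a correction variable whose indicator marks an outlier. This gives an instance of (1) on a caterpillar, that is, a path with leaves attached.

As a function of $(\lambda,\gamma)$, the optimal cost has $O(n^2)$ pieces, at most one for each number of outliers and number of nonzero states. The parameter $\sigma$ behaves differently: varying it alone produces $n^{\Theta(\log n)}$ different sets of outliers in the worst case (Theorems 1 and 4).

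### 1.2 Related work

Exact methods for structured instances of (1) treat fixed data. Liu et al. [18] reduce the tridiagonal case to a shortest path problem. The tree algorithm of [9] has been extended to bounded treewidth under margin and volume growth assumptions [10], and it has an analogue for box constraints [13]. Choi et al. [12] construct decision diagrams, whose size on trees depends on the number of leaves. We know of no earlier subexponential bound on the solution path over arbitrary trees, and of no superpolynomial lower bound on any class of trees.

The closest results concern parametric shortest paths. Gusfield [17] proved that $n^{O(\log n)}$ pieces suffice when arc lengths are affine in one parameter. Together with [18], this gives our upper bound in the special case of weighted paths with tridiagonal $Q$. Carstensen [11] proved a matching lower bound, which Mulmuley and Shah [20] simplified and Gajjar and Radhakrishnan [16] extended to planar graphs. Several parameters are treated in [4, 16]. Our Proposition 2 borrows from [11, 16, 20] the scheme of reading one digit of the parameter per level of recursion. Those constructions choose arc lengths freely. Ours uses a single quadratic form and works on any tree of the required tree-depth.

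For the lasso, Mairal and Yu [19] showed that the path can have $(3^n+1)/2$ segments for general designs. The weighted one-dimensional fused lasso has $\Theta(n^2)$ segments in the worst case [8]. Theorems 1 and 5 place tridiagonal Gram matrices strictly between these two cases.

Our upper bound uses two known ideas. One is the exchange argument behind the crossing lemma of Aubry and Le Daeron [1]. The other is counting parameter regions one level at a time, as Bartlett, Maiorov and Meir [5] do for neural networks.

### 1.3 Preliminaries and notations

We write $[M]=\{1,\dots,M\}$. Logarithms are in base 2, asymptotic constants are absolute, and $n\ge2$, $d\ge1$. The support graph $\operatorname{supp}(Q)$ has an edge $uv$ whenever $u\ne v$ and $Q_{uv}\neq0$.

The **tree-depth** of a forest is the largest tree-depth of its components, and is $0$ for the empty forest. For a tree $G$ it is
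$$\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v).$$
It does not increase when passing to a subgraph. A forest on $n$ nodes has tree-depth at most $1+\log n$, and the path on $2^k$ nodes has tree-depth $k+1$.

To cover Problem (1) and the lasso together, we use the objective

$$
F_\theta(x)=\tfrac12x^\top Q(\theta)x+c(\theta)^\top x+\sum_{i=1}^n\big(\lambda_i(\theta)\mathbb 1_{x_i\ne0}+\mu_i(\theta)|x_i|\big). \tag{3}
$$

**Definition 1.** A **family over a forest $G$** consists of a set $\Theta\subseteq\mathbb R^d$ and data $Q,c,\lambda,\mu$ whose entries are polynomials in $\theta$ of degree at most $n$. For every $\theta\in\Theta$ we require that $Q(\theta)\succ0$, that $\operatorname{supp}(Q(\theta))\subseteq G$, and that $\lambda(\theta),\mu(\theta)\ge0$.

The **pattern** of a vector is its vector of signs in $\{-1,0,1\}$. The function $F_\theta$ is lower semicontinuous and coercive, and it is a strictly convex quadratic on the vectors of any one pattern. It therefore has a finite, nonempty set of minimizers. Let $x^\star(\theta)$ be the lexicographically least one. The **length** of the solution path is the number of distinct patterns of $x^\star(\theta)$ over $\theta\in\Theta$.

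The length bounds the number of linear pieces of a weighted path. Conversely, if no support is optimal at two of $N$ given values of $t$, there are at least $N$ pieces. Our lower bounds have this form, so they do not depend on how ties are broken.

We need one consequence of standard real algebraic geometry, proved in Appendix A.

**Lemma 1.** *Let $P_1,\dots,P_N$ be polynomials of degree at most $\Delta$ in $(\alpha,\theta)\in\mathbb R^4\times\mathbb R^d$, where $N,\Delta\ge2$. Define*
$$\Sigma(\theta)=\big\{(\operatorname{sign}P_i(\alpha,\theta))_{i\in[N]}:\alpha\in\mathbb R^4\big\}.$$
*Then each set $\Sigma(\theta)$ has $(N\Delta)^{O(1)}$ elements, and the map $\theta\mapsto\Sigma(\theta)$ takes $(N\Delta)^{O(d)}$ values.*

We also use the following **limit principle**. Suppose that functions on a finite set converge pointwise in $(-\infty,+\infty]$ to a function with finite minimum. Then eventually each of their minimizers is a minimizer of the limit. We apply this at finitely many parameter values at once. The symbol "const" denotes a term that does not depend on the optimization variables.

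## 2 Counting pieces by decomposition

Suppose that $Q$ is tridiagonal and $\lambda=tw$. A solution of (1) is then a path in an acyclic graph whose nodes are the positions of the zeros [18]. Let $N(a)$ be the largest number of pieces of the distance between two nodes, using at most $a$ arcs. Conditioning on the middle node gives $N(2a)\le O(n)\,N(a)$, and hence $N(n+1)=n^{O(\log n)}$. This is Gusfield's argument.

It relies on the two halves meeting in one of $O(n)$ states. On a general tree they meet in a continuous variable, and small separators alone do not keep the solution path short.

**Example 1 (Bandwidth two).** Take $n=2p$ variables $v_1,y_1,\dots,v_p,y_p$, put $y_0=0$, and consider the cost

$$
y_p^2+R\sum_{i=1}^p\Big[(y_i-y_{i-1}-2^{i-1}v_i)^2+2^{i-1}(v_i-1)^2\Big].
$$

Its Hessian is positive definite and pentadiagonal. Give $v_i$ the weight $2^{i-1}R$ and $y_i$ the weight $1/R$, and set $t=1-2\tau/R$.

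Let $I$ be the set of active $v_i$ and let $a=\sum_{i\in I}2^{i-1}$. With all $y_i$ active, the optimal cost minus $R(2^p-1)$ tends to $a^2-2\tau a$ as $R\to\infty$. Deactivating some $y_i$ saves at most $p/R$. So for large $R$ and each $\tau\in\{0,\dots,2^p-1\}$, every optimal solution has $a=\tau$. The weighted path has at least $2^{n/2}$ pieces.

Section 3 identifies the property of trees that prevents this growth, and proves matching upper and lower bounds. Section 4 gives the lower bound for the lasso. Section 5 draws consequences for computing the path and for choosing the parameters.

## 3 Length of the solution path

We begin with the idea of the upper bound. For fixed $\theta$, a part of the tree with two neighbors uses only polynomially many patterns, whatever values those neighbors take. These patterns play the role of the states in Section 2. They change with $\theta$, so we count the possible lists of patterns, one level of a decomposition at a time.

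**Definition 2.** A **cluster** is a connected set $C$ of nodes of $G$ whose set $\partial C$ of outside neighbors has at most two elements. Given $\alpha\in\mathbb R^{\partial C}$, fix $x_{\partial C}=\alpha$ and minimize over $x_C$ the terms of (3) that involve $x_C$. Let $x_C(\alpha,\theta)$ be the lexicographically least minimizer, and define
$$\mathcal L_C(\theta)=\{\operatorname{sign}x_C(\alpha,\theta):\alpha\in\mathbb R^{\partial C}\}.$$

**Proposition 1.** *For every cluster $C$ and every $\theta\in\Theta$, we have $|\mathcal L_C(\theta)|\le n^4$.*

The proof is in Section 3.4. The lower bounds for Problem (1) all come from one integer quadratic program, constructed in Section 3.5.

**Proposition 2.** *Let $k\ge1$ and $m\ge2$. Let $G_0$ be a tree with $p$ nodes and $\operatorname{td}(G_0)\ge k+1$, and put $M=mp$. There are a symmetric matrix $H$, a vector $b$, and a set $\mathcal T\subset[0,1)$ of size $m^k$ with the following properties.*

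1. *$\operatorname{supp}(H)=G_0$, and $H_{uv}<0$ on every edge.*
2. *No labeling $\ell\in[M]^p$ minimizes $E_\tau(\ell)=\ell^\top H\ell+\tau b^\top\ell$ over $[M]^p$ for two different $\tau\in\mathcal T$.*

### 3.1 Upper bound for tree graphs

**Lemma 2.** *Every cluster $C$ contains a set $X_C$ of one or two nodes such that each component of $C\setminus X_C$ is a cluster of tree-depth less than $\operatorname{td}(C)$.*

*Proof.* Choose $v\in C$ with $\operatorname{td}(C-v)<\operatorname{td}(C)$. If $|\partial C|\le1$, take $X_C=\{v\}$.

Otherwise $\partial C=\{a,b\}$, and $a,b$ are leaves of the tree on $C\cup\partial C$. Let $v'\in C$ be the node of the $a$–$b$ path nearest to $v$, and take $X_C=\{v,v'\}$. Deleting $v'$ separates $a$, $b$ and, if $v\neq v'$, also $v$ from one another. So each component of $C\setminus X_C$ has at most one neighbor other than $v'$. ∎

**Theorem 1.** *The solution path of a family with $d$ parameters over a forest with $n$ nodes and tree-depth $h$ has length $n^{O(dh)}$. In particular, its length is $n^{O(d\log n)}$.*

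*Proof.* We first explain how the optimal pattern is selected from a list. For a pattern $s$ on a cluster $C$, with support $S$, put

$$
g=c_S+(\mu_is_i)_{i\in S}+Q_{S,\partial C}\,\alpha,\qquad x^s_S=-Q_{S,S}^{-1}g,\qquad f^s=-\tfrac12g^\top Q_{S,S}^{-1}g+\sum_{i\in S}\lambda_i,
$$

and let $x^s$ vanish on $C\setminus S$. Call $s$ *valid* at $(\alpha,\theta)$ if $\operatorname{sign}x^s=s$. In that case $f^s$ is the cost of $x^s$. A minimizer with pattern $s$ must equal $x^s$, by stationarity.

Hence, for any list $\mathcal M\supseteq\mathcal L_C(\theta)$, the pattern of $x_C(\alpha,\theta)$ is the valid $s\in\mathcal M$ for which $(f^s,x^s)$ is lexicographically least. This choice is determined by the signs of

$$
x^s_i,\qquad x^s_i-x^{s'}_i,\qquad f^s-f^{s'}\qquad(s,s'\in\mathcal M,\ i\in C).
$$

These are rational functions of $(\alpha,\theta)$. Their denominators can be taken to be products of principal minors of $Q(\theta)$, which are positive on $\Theta$. We call their numerators the *tests* of $\mathcal M$. There are $O(n|\mathcal M|^2)$ tests, each of degree $O(n^2)$.

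Let $\mathcal C_1$ be the set of components of $G$. Obtain $\mathcal C_{j+1}$ by replacing each $C\in\mathcal C_j$ by the components of $C\setminus X_C$, which we call its *parts*. The clusters at any one level are disjoint, and $\mathcal C_{h+1}=\emptyset$ by Lemma 2. Write $\mathcal L_j(\theta)=(\mathcal L_C(\theta))_{C\in\mathcal C_j}$.

**Claim.** On any subset of $\Theta$ where $\mathcal L_{j+1}$ is constant, $\mathcal L_j$ takes $n^{O(d)}$ values.

Fix such a subset. For $C\in\mathcal C_j$, let $\beta$ assign values to the at most four nodes of $\partial C\cup X_C$. Form the vector on $C$ that equals $\beta$ on $X_C$ and equals $x_{C'}(\beta_{\partial C'},\theta)$ on each part $C'$. Let $\mathcal M_C(\theta)$ be the set of patterns of these vectors as $\beta$ varies.

The restriction of $x_C(\alpha,\theta)$ to a part is the lexicographically least minimizer for that part, given its boundary values. Otherwise we could replace it and improve $x_C(\alpha,\theta)$. Therefore $\mathcal M_C(\theta)\supseteq\mathcal L_C(\theta)$.

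The pattern produced by $\beta$ is determined by the signs of the coordinates of $\beta$ and of the tests of the fixed lists $\mathcal L_{C'}$. By Proposition 1 there are $n^{O(1)}$ such polynomials over all $C\in\mathcal C_j$. Apply Lemma 1 to all of them together, using the same four variables for every $C$. It shows that the tuple $(\mathcal M_C(\theta))_{C\in\mathcal C_j}$ takes $n^{O(d)}$ values, and that each list in it has $n^{O(1)}$ members.

Now fix one value of this tuple. Each $\mathcal L_C(\theta)$ is determined by the set of sign vectors that the tests of $\mathcal M_C$ take as $\alpha$ varies. A second application of Lemma 1 leaves $n^{O(d)}$ possibilities for $\mathcal L_j(\theta)$. This proves the claim.

The constants in the claim do not depend on $j$, because Proposition 1 bounds the lists by $n^4$ at every level. Since $\mathcal L_{h+1}$ is the empty tuple, $\mathcal L_1$ takes $n^{O(dh)}$ values. The clusters in $\mathcal C_1$ have no boundary, so $\mathcal L_1(\theta)$ records exactly the pattern of $x^\star(\theta)$. ∎

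### 3.2 Lower bound for tree graphs

Every tree of large tree-depth supports a long path once leaves are attached, even with a nearly diagonal Hessian.

**Theorem 2.** *Let $k\geq1$ and $m\ge2$, and let $G_0$ be any tree with $p$ nodes and $\operatorname{td}(G_0)\ge k+1$. Attach $mp-1$ leaves to each node to obtain a tree $G$ with $mp^2$ nodes. There is an instance of (1) with $\operatorname{supp}(Q)=G$ whose weighted path has at least $m^k$ pieces. The matrix $Q$ can be taken arbitrarily close to the identity.*

*Proof.* Take $H,b,\mathcal T$ from Proposition 2. By the limit principle we may perturb $b$ so that it has no zero entry. Substituting $-\ell_u$ for $\ell_u$ where necessary, we may assume $b>0$. This preserves $\operatorname{supp}(H)$. The label $\ell_u$ now ranges over $I_u=[M]$ or $I_u=-[M]$.

Let $\ell^0_u=\min I_u$, and index the leaves at $u$ by $j\in I_u\setminus\{\ell_u^0\}$. For indicators $z$ on the leaves, define $\ell_u(z)=\ell_u^0+\sum_jz_{uj}$. With $K=I+2\varepsilon H$, put

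$$
\Psi_\tau(z)=-\tfrac12\ell(z)^\top K^{-1}\ell(z)+\sum_{u,j}\big(j-\tfrac12+\varepsilon\tau b_u\big)z_{uj}.
$$

Expanding $K^{-1}$ gives

$$
\Psi_\tau(z)=\sum_u\Big[\sum_j\big(j-\tfrac12\big)z_{uj}-\tfrac12\ell_u(z)^2+\tfrac12(\ell_u^0)^2\Big]+\varepsilon E_\tau(\ell(z))+O(\varepsilon^2)+\text{const}.
$$

Since $j-\frac12=\frac12j^2-\frac12(j-1)^2$, each bracket is zero if the active leaves at $u$ are those with the smallest indices. Otherwise it is positive. Drop the constant, divide by $\varepsilon$, and apply the limit principle. For small $\varepsilon>0$, every minimizer $z$ of $\Psi_\tau$ gives a minimizer $\ell(z)$ of $E_\tau$. Fix such an $\varepsilon$, also small enough that $K\succ0$ and that $K^{-1}\ell$ has no zero entry for any labeling $\ell$.

We now define the instance. It has variables $\xi_u$ on $G_0$ and $x_{uj}$ on the leaves. For large $R$, set $g_{uj}=(2R\varepsilon b_u-2j+1)^{1/2}$ and use the cost

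$$
\tfrac12\xi^\top K\xi-(\ell^0)^\top\xi+\sum_{u,j}\Big(\tfrac12x_{uj}^2-g_{uj}x_{uj}-\frac{x_{uj}\xi_u}{g_{uj}}\Big).
$$

The weights are $w_u=1/R$ and $w_{uj}=R\varepsilon b_u$. The Hessian has support graph $G$ and tends to $\operatorname{diag}(K,I)$ as $R\to\infty$.

Take $t=1+\tau/R$. After minimizing over $x_{uj}$, an active leaf contributes

$$
tw_{uj}-\tfrac12\Big(g_{uj}+\frac{\xi_u}{g_{uj}}\Big)^2=j-\tfrac12+\varepsilon\tau b_u-\xi_u-\frac{\xi_u^2}{2g_{uj}^2}.
$$

If all nodes of $G_0$ are active, the optimal cost for leaf indicators $z$ therefore tends to $\Psi_\tau(z)$. If some $\xi_u$ is forced to zero, the limit is strictly larger, because the unconstrained minimizer $K^{-1}\ell(z)$ has no zero entry.

So for large $R$, every optimal support at $t=1+\tau/R$ determines a minimizer of $E_\tau$. By Proposition 2, no support is optimal at two of these $m^k$ values. ∎

**Corollary 1.** *For large $n$, $d\le\sqrt n$ and $3\le h\le1+\log n$, the largest length of a solution path with $d$ parameters over forests with $n$ nodes and tree-depth at most $h$ is $n^{\Theta(dh)}$.*

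*Proof.* The upper bound is Theorem 1. For the lower bound, put
$$n'=\lfloor n/d\rfloor,\qquad k=\min\{h-2,\lfloor\tfrac14\log n'\rfloor\},\qquad m=\lfloor n'/4^k\rfloor.$$
Then $k=\Omega(h)$ and $m=n^{\Omega(1)}$. Apply Theorem 2 to the path on $2^k$ nodes. The resulting tree has at most $n'$ nodes and tree-depth at most $k+2\le h$. Take $d$ disjoint copies, each with its own parameter, and pad with isolated nodes. This gives at least $m^{kd}$ patterns. ∎

### 3.3 Path graphs and hidden Markov models

Branching is not needed for a superpolynomial path. We view a tridiagonal problem as a trajectory that pays a quadratic cost to pass through rewarded points, a picture familiar from the randomly forced Burgers equation [2].

**Theorem 3.** *For $k\ge1$ and $m\ge2$, there is a tridiagonal instance of (1) with $2m4^k$ variables whose weighted path has at least $m^k$ pieces. The ratio $\max_iw_i/\min_iw_i$ can be taken arbitrarily close to $1$.*

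*Proof.* Apply Proposition 2 to the path $1,\dots,p$ with $p=2^k$, and put $t=1+\tau$. Let $J_1=1$, let $J_u=-H_{u-1,u}>0$ for $u\ge2$, and let $\ell_0=0$. For suitable functions $e_u:[M]\to\mathbb R_{\ge0}$ that do not depend on $t$,

$$
E_\tau(\ell)=\sum_uJ_u(\ell_u-\ell_{u-1})^2+\sum_ue_u(\ell_u)+t\,b^\top\ell+\text{const}. \tag{4}
$$

Put $A_u=\sum_{v\le u}1/J_v$. For small $\eta>0$ and each $(u,j)\in[p]\times[M]$, create a *pair* of points in the plane,

$$
\big(A_u+2j\eta^2,\ j\big)\qquad\text{and}\qquad\big(A_u+(2j+1)\eta^2,\ j+\eta\sqrt{e_u(j)}\big).
$$

Give both points the weight $W-b_uj/2$. List all points as $(a_i,q_i)$, $i\in[n]$, with $a_i$ increasing, and put $a_0=q_0=x_0=0$. The cost

$$
\sum_{i=1}^n\frac{(x_i+q_i-x_{i-1}-q_{i-1})^2}{a_i-a_{i-1}}
$$

has a positive definite tridiagonal Hessian. Suppose that $z_i=0$ exactly for $i\in Z$. The best $x+q$ interpolates linearly between consecutive points of $\{0\}\cup Z$ and is constant after the last one. The objective value is

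$$
\sum_{i<i'\text{ consecutive in }\{0\}\cup Z}\frac{(q_{i'}-q_i)^2}{a_{i'}-a_i}\ -\ t\sum_{i\in Z}w_i\ +\ \text{const}. \tag{5}
$$

Let $\eta\to0$. If $Z$ meets two different pairs with the same $u$, then (5) tends to $+\infty$. Otherwise the first sum has a finite limit that does not depend on $W$, and $|Z|\le2p$. Equality holds exactly when $Z$ consists of one whole pair $(u,\ell_u)$ for each $u$.

For large $W$, only sets of this last kind can minimize the limit. On them the limit equals $E_\tau(\ell)+\text{const}$, by (4). Fix a large $W$ and then a small $\eta$. The limit principle and Proposition 2 complete the proof. ∎

Taking $k=\lfloor\frac14\log n\rfloor$ and $m=\lfloor n/(2\cdot4^k)\rfloor$ gives $n^{(1/8-o(1))\log n}$ pieces.

This yields a dichotomy for any class of forests closed under subgraphs. If the components have bounded diameter, then the tree-depth is bounded, and one-parameter paths have polynomial length. Otherwise the class contains all path graphs, and the worst case is $n^{\Theta(\log n)}$.

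The next result needs no unequal coefficients at all. The whole construction is carried by the observations.

**Theorem 4.** *Let $k\geq1$, $m\ge2$, $T=2^k$ and $\gamma=0$. There are $\nu,\lambda>0$, a data set with $2mT$ observations per state, and $m^k$ values of $\sigma$, such that no set of outliers is optimal in (2) for two of these values.*

*Proof.* Apply Proposition 2 to the path on $T$ nodes. Define $D\succ0$ by $x^\top Dx=\sum_u(x_u-x_{u-1})^2$. Choose a positive diagonal matrix $\Gamma$ with $\Gamma_{uu}\Gamma_{u+1,u+1}=-H_{u,u+1}$. Then $\Gamma D\Gamma=H+\operatorname{diag}(a)$ for some vector $a$. Put

$$
o=\tfrac12D^{-1}\Gamma^{-1}b,\qquad q_u(j)=o_u+\varepsilon\Gamma_{uu}j,\qquad e_u(j)=1-\varepsilon b_uj-\varepsilon^2a_uj^2,\qquad\sigma^{-2}=1+\varepsilon\tau.
$$

Writing $q(\ell)=(q_u(\ell_u))_u$ and expanding, we get

$$
\sigma^{-2}q(\ell)^\top Dq(\ell)+\sum_ue_u(\ell_u)=\varepsilon^2E_\tau(\ell)+O(\varepsilon^3)+\text{const}. \tag{6}
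$$

Fix $\varepsilon>0$ so small that every $e_u(j)$ is positive and every minimizer of (6) minimizes $E_\tau$. Give state $u$ the pair of observations $q_u(j)\pm\nu\sqrt{e_u(j)/2}$ for each $j\in[M]$.

Let $Z$ be the set of observations not declared outliers, and let $\nu\to0$. If $Z$ meets two pairs of the same state, its cost tends to $+\infty$. Otherwise $|Z|\le2T$, and the optimal quadratic part of its cost lies between $0$ and a bound independent of $\nu$ and $\lambda$. For large fixed $\lambda$ and small $\nu$, an optimal $Z$ therefore consists of one whole pair $(u,\ell_u)$ per state.

Such a pair contributes $2(x_u-q_u(\ell_u))^2/\nu^2+e_u(\ell_u)$. So the cost of $Z$ tends to the left side of (6), up to a constant. The limit principle and Proposition 2 finish the proof. ∎

With $m=4^k$, this gives $n^{\Omega(\log n)}$ sets of outliers. Theorem 1 gives the matching upper bound even if all four parameters $(\sigma^{-2},\nu^{-2},\lambda,\gamma)$ vary.

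### 3.4 Properties of clusters

*Proof of Proposition 1.* If $\partial C=\emptyset$ there is only one pattern. So let $\partial C=\{a,b\}$, possibly with $a=b$.

Since $G$ is a forest and $\theta$ is fixed, we can negate some variables so that $Q_{uv}\le0$ on every edge. This does not change the number of patterns. Ties are still broken in the original coordinates.

Let $x$ and $x'$ be the selected minimizers for two boundary vectors, extended by those vectors to $C\cup\partial C$.

**Claim.** Every connected component $U$ of $\{v:x_v>x'_v\}$ contains $a$ or $b$.

Suppose instead that $U\subseteq C$, and exchange the values of $x$ and $x'$ on $U$. Both boundary vectors are preserved. In the sum of the two costs, only the terms of edges leaving $U$ change, and the total change is

$$
-\sum_{u\in U,\ v\notin U}Q_{uv}(x_u-x'_u)(x_v-x'_v)\le0.
$$

Here we used that $x_v\le x'_v$ at every outside neighbor $v$ of $U$. So both new vectors are again minimizers. Since $x_U\ne x'_U$, one of them is lexicographically smaller than the vector it replaces. This contradiction proves the claim. By symmetry, the claim also holds for $\{v:x_v<x'_v\}$.

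Let $\pi(v)$ be the node of the $a$–$b$ path nearest to $v$. Take any three nodes of $C$, named so that $\pi(v_1),\pi(v_2),\pi(v_3)$ occur in this order along the path, with ties allowed. Suppose that, among these three nodes, $x$ is positive exactly at $v_1,v_3$ and $x'$ is positive exactly at $v_2$.

Then $x>x'$ at $v_1$ and $v_3$. By the claim, $x>x'$ also at $\pi(v_1)$ and $\pi(v_3)$. Similarly, $x<x'$ along a whole path from $v_2$ to $a$ or $b$. That path contains $\pi(v_1)$ or $\pi(v_3)$, which is a contradiction.

Thus the sets $\{v\in C:x_v>0\}$ shatter no three nodes. By the Sauer–Shelah lemma [21], there are at most $1+n+\binom n2\le n^2$ such sets. The same argument applies to the sets $\{v\in C:x_v<0\}$. A pattern is determined by one set of each kind. ∎

### 3.5 The digit construction

We use the following known property of tree-depth (see [14]) and include its proof.

**Lemma 3.** *If $j\ge1$ and a tree has tree-depth at least $j+1$, then deleting some edge leaves two trees of tree-depth at least $j$.*

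*Proof.* Otherwise every edge has a side of tree-depth at most $j-1$. Orient each edge away from such a side. The oriented tree has a sink $v$, and all components left by deleting $v$ have tree-depth at most $j-1$. The tree then has tree-depth at most $j$. ∎

Let $B=4m$ and define

$$
\mathcal T=\Big\{\sum_{i=1}^kr_iB^{-i}:\ r_i\in\{0,\dots,m-1\}\Big\}.
$$

For $\tau\in\mathcal T$ with digits $r_i$, let $\tau_j=\sum_{i\le j}r_iB^{-i}$ and $\rho_j=B^j(\tau-\tau_j)$. Then

$$
\rho_0=\tau,\qquad0\le\rho_j<\tfrac14,\qquad B\rho_{j-1}=r_j+\rho_j. \tag{7}
$$

We build blocks whose optimal labeling encodes $\tau_j$ and can be translated at no cost. When two such blocks are joined, their relative position encodes the next digit.

*Proof of Proposition 2.* We prove the following by induction on $j=0,\dots,k$. Let $G'$ be a tree with node set $V$, where $|V|\le p$ and $\operatorname{td}(G')\ge j+1$. Then there are a function $E_\tau(\ell)=\ell^\top H\ell+\tau b^\top\ell$ with property 1 on $G'$, integer vectors $g(\tau)$, and a vector $\omega$, such that for all $\tau\in\mathcal T$:

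- **(a)** $|g_u(\tau)-g_v(\tau)|<m$ on every edge;
- **(b)** the minimizers of $E_\tau$ on $[M]^V$ are exactly the vectors $g(\tau)+q\mathbf 1$, $q\in\mathbb Z$, that lie in $[M]^V$;
- **(c)** $\omega^\top\mathbf 1=0$ and $\omega^\top g(\tau)=\tau_j$.

Since $M=mp$, condition (a) guarantees that some translate of $g(\tau)$ lies in $[M]^V$. For $j=k$, conditions (b) and (c) show that every minimizer satisfies $\omega^\top\ell=\tau$. This proves the proposition.

*Base case.* For $j=0$, take $E_\tau(\ell)=\sum_{uv}(\ell_u-\ell_v)^2$, summed over the edges, and $g=\omega=0$.

*Induction step.* By Lemma 3, some edge $uv$ splits the tree into node sets $V'\ni u$ and $V''\ni v$, each of tree-depth at least $j$. Let $(E',g',\omega')$ and $(E'',g'',\omega'')$ be the objects for $j-1$ on these two trees. Define $E_\tau=\Lambda(E'_\tau+E''_\tau)+\Phi_\tau$, where

$$
\Phi_\tau(\ell)=B^{-j}(\ell_v-\ell_u)^2-2\tau(\ell_v-\ell_u)+\sum_{i\in V''}\omega''_i\ell_i^2-\sum_{i\in V'}\omega'_i\ell_i^2 .
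$$

This function has the required form. The sets $\mathcal T$ and $[M]^V$ are finite. So for large $\Lambda$, the minimizers of $E_\tau$ are exactly the minimizers of $\Phi_\tau$ among the labelings
$$\ell=(g'(\tau)+q'\mathbf 1,\ g''(\tau)+q''\mathbf 1)\in[M]^V.$$

For such a labeling, (c) shows that the last two sums in $\Phi_\tau$ contribute $2\tau_{j-1}(q''-q')+\text{const}$. Also $\delta=\ell_v-\ell_u$ equals $q''-q'+\text{const}$. Using (7),

$$
\Phi_\tau(\ell)=B^{-j}\delta^2-2(\tau-\tau_{j-1})\delta+\text{const}=B^{-j}(\delta-r_j-\rho_j)^2+\text{const}.
$$

The unique integer minimizer is $\delta=r_j$.

Let $g(\tau)$ consist of $g'(\tau)$ and the translate of $g''(\tau)$ that makes $g_v-g_u=r_j$. Then (a) holds. Hence $\delta=r_j$ is attained inside $[M]^V$, and (b) follows.

Finally, extend $\omega'$ by zeros, add $B^{-j}$ at $v$, and subtract $B^{-j}$ at $u$. The resulting vector $\omega$ sums to zero and satisfies $\omega^\top g(\tau)=\tau_{j-1}+B^{-j}r_j=\tau_j$. This is (c). ∎

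## 4 The lasso path

A common substitute for Problem (1) is the lasso,

$$
\min_x\ \tfrac12x^\top Qx+c^\top x+t\|x\|_1 . \tag{8}
$$

Its solution is unique and piecewise linear in $t$, and each linear segment has its own pattern. By Theorem 1 there are $n^{O(\log n)}$ segments when $\operatorname{supp}(Q)$ is a tree. Convexity does not improve this bound.

**Theorem 5.** *For $k\geq1$ and $m\ge2$, there is a positive definite tridiagonal instance of (8) with at most $2^{k+1}m$ variables whose path has at least $m^k$ segments. Hence $n$ variables allow $n^{(1/4-o(1))\log n}$ segments.*

Let $S_\mu(x)=\operatorname{sign}(x)\max\{|x|-\mu,0\}$. Put $\theta=1+\tau$, with $\tau\in\mathcal T$ as in Section 3.5. A *gate* is a map $x\mapsto S_\mu(x+b\theta+e)$ with constants $\mu\ge0$, $b$ and $e$. A *program* is a sequence of gates, applied one after another.

The next lemma adds an intermediate value, uses it, and subtracts it again, as in reversible computation [7].

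**Lemma 4.** *For $0\le j\le k$, $\kappa\ne0$ and $R>0$, there is a program with $2^jm-m+1$ gates that maps $x$ to $x+\kappa\rho_j$ for all $|x|\le R$ and $\tau\in\mathcal T$. It has a fixed set of gates whose outputs are then nonzero and whose signs determine $r_1,\dots,r_j$.*

*Proof.* For $j=0$, use the gate $x\mapsto x+\kappa\theta-\kappa$. Now let $j\ge1$. Since $S_\mu$ is odd, negating all constants $b$ and $e$ turns a program for $\kappa$ into one for $-\kappa$. So assume $\kappa>0$, and put $D=8(R+\kappa m)$. The program has three stages.

1. By induction, add $DB\rho_{j-1}=D(r_j+\rho_j)$.
2. For $i=1,\dots,m-1$, put $a_i=D(i-\frac12)$ and apply $y\mapsto S_{\kappa/2}(y-a_i)+a_i-\kappa/2$. The trailing constant is absorbed into the next gate.
3. By induction, with a sufficiently large input range, add $(\kappa-D)B\rho_{j-1}=(\kappa-D)(r_j+\rho_j)$.

The $i$-th map of stage 2 subtracts $\kappa$ if $y>a_i+\kappa/2$, and does nothing if $y<a_i-\kappa/2$. Throughout this stage, $y-Dr_j$ lies in $[-D/8,\,3D/8]$. Hence $|y-a_i|\ge D/8>\kappa/2$, and $y>a_i$ exactly when $i\le r_j$.

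So the gates of stage 2 have nonzero outputs, their signs determine $r_j$, and together they subtract $\kappa r_j$. The final value is $x+\kappa\rho_j$. The earlier digits are read in stage 1. The number of gates is $2(2^{j-1}m-m+1)+m-1=2^jm-m+1$. ∎

*Proof of Theorem 5.* Run the program for $j=k$ and $\kappa=R=1$ on the input $0$.

We first remove the constants $e$. If a gate has $e\neq0$, insert before it the gate $x\mapsto S_{|e|}(x-L\operatorname{sign}(e)\theta)$. For large $L$, this outputs $x-L\operatorname{sign}(e)\theta+e$ on each of the finitely many inputs that occur. In the original gate, set $e=0$ and adjust $b$ to cancel the new multiple of $\theta$.

Next, replace every zero threshold by a small positive one. By continuity, the signs that determine the digits do not change. We now have $n\le2^{k+1}m$ gates of the form $x\mapsto S_{\mu_i}(x+b_i\theta)$ with $\mu_i>0$.

For $0<\varepsilon\le\frac12$ and $x_0=0$, consider

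$$
\min_x\ \sum_{i=1}^n\varepsilon^i\Big[\tfrac12(x_i-x_{i-1}-b_i\theta)^2+\mu_i|x_i|\Big]. \tag{9}
$$

Put $q_i=x_i-x_{i-1}-b_i\theta$ and $q_{n+1}=0$. The optimality conditions are $0\in q_i-\varepsilon q_{i+1}+\mu_i\,\partial|x_i|$. They give $|q_i|\le2\|\mu\|_\infty$ by backward induction, and

$$
x_i=S_{\mu_i}(x_{i-1}+b_i\theta+\varepsilon q_{i+1}).
$$

Since $S_\mu$ is 1-Lipschitz, $x_i$ is within $2n\varepsilon\|\mu\|_\infty$ of the output of gate $i$. For small $\varepsilon$, the pattern of the minimizer therefore determines $\tau$. The signs that do so are nonzero, so they persist for nearby $\theta$.

Finally, substitute $x_i=\theta\tilde x_i/(\varepsilon^i\mu_i)$ and divide (9) by $\theta^2$. Up to a constant, the result is (8) with $t=1/\theta$, a fixed vector $c$, and a fixed positive definite tridiagonal $Q$. Signs are preserved, so the path has at least $m^k$ segments. The last assertion follows with $k=\lfloor\frac12\log n\rfloor$ and $m=\lfloor n/2^{k+1}\rfloor$. ∎

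## 5 Practical considerations

**Computing the path.** The method of Eisner and Severance [15] finds all $N$ pieces of a weighted path on a compact interval of positive $t$ by solving $O(N)$ instances with fixed $t$. With the algorithm of [9], this takes $O(n^2N)$ arithmetic operations. By Theorem 1 the total is $n^{O(h)}$. By Theorem 2, no algorithm that lists the path can improve the order of this exponent.

**Choosing the parameters.** Suppose that $\theta$ is tuned on sample instances. Each is a family with at most $n$ nodes and tree-depth at most $h$, together with a target $\bar x$ and the loss $\|x^\star(\theta)-\bar x\|^2$. The *pseudo-dimension* is the largest $N$ for which some $N$ instances and thresholds realize all $2^N$ above/below outcomes as $\theta$ varies. For bounded losses, it controls the number of samples needed. For the elastic net with general designs, it is linear in the number of variables [3].

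**Corollary 2.** *The pseudo-dimension is $O(dh\log(dn))$. In particular, it is $O(\log^2n)$ over all trees when $d$ is fixed.*

*Proof.* Apply Theorem 1 to the disjoint union of $N$ instances. It gives $(Nn)^{O(dh)}$ joint patterns. For each joint pattern, the $N$ losses are rational functions of $\theta$ of degree $O(n^2)$ with positive denominators. By Lemma 1 they produce $(Nn)^{O(d)}$ outcomes. Thus $2^N\le(Nn)^{O(dh)}$, which gives the bound. ∎

**Precision.** Our lower bounds are worst-case statements and use numbers of very different magnitudes. Some such feature is unavoidable: a weighted path with integer weights has at most $1+\sum_iw_i$ pieces, because its slopes are distinct integers between $0$ and $\sum_iw_i$.

## 6 Conclusions

Over trees, the solution path of convex quadratic optimization with indicators has worst-case length $n^{\Theta(dh)}$, where $d$ is the number of parameters and $h$ is the tree-depth. For one parameter, the order $n^{\Theta(\log n)}$ already occurs for tridiagonal matrices, for the homogeneous hidden Markov model, and for the lasso. At bandwidth two, the weighted path can be exponentially long.

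The constant in the exponent remains open. For one parameter and fixed $h\geq3$, Theorem 2 gives order $n^{h-2}$, and we do not know whether $n^{h+O(1)}$ is an upper bound.

## References

1. Aubry, S., Le Daeron, P.Y.: The discrete Frenkel–Kontorova model and its extensions I. Physica D 8 (1983)
2. Bakhtin, Y., Cator, E., Khanin, K.: Space-time stationary solutions for the Burgers equation. Journal of the AMS 27 (2014)
3. Balcan, M.F., Nguyen, A., Sharma, D.: New bounds for hyperparameter tuning of regression problems across instances. NeurIPS (2023)
4. Barth, F., Funke, S., Proissl, C.: An upper bound on the number of extreme shortest paths in arbitrary dimensions. ESA (2022)
5. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10 (1998)
6. Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
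7. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM Journal on Computing 18 (1989)
8. Bento, J., Furmaniak, R., Ray, S.: On the complexity of the weighted fused lasso. IEEE Signal Processing Letters 25 (2018)
9. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178 (2024)
10. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103 (2026)
11. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
12. Choi, S., Fattahi, S., Gómez, A., Han, S., Lozano, L.: Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815 (2026)
13. Del Pia, A., Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026)
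14. Dvořák, Z., Giannopoulou, A.C., Thilikos, D.M.: Forbidden graphs for tree-depth. European Journal of Combinatorics 33 (2012)
15. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. Journal of the ACM 23 (1976)
16. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. FOCS (2019)
17. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
18. Liu, P., Fattahi, S., Gómez, A., Küçükyavuz, S.: A graph-based decomposition method for convex quadratic optimization with indicators. Mathematical Programming 200 (2023)
19. Mairal, J., Yu, B.: Complexity analysis of the lasso regularization path. ICML (2012)
20. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. Journal of Computer and System Sciences 63 (2001)
21. Sauer, N.: On the density of families of sets. Journal of Combinatorial Theory, Series A 13 (1972)

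## A Proof of Lemma 1

Let $\mathcal P$ be a set of $N$ real polynomials of degree at most $\Delta$ in $q$ variables, with $N,\Delta\ge2$. We use two standard facts.

- **Counting** [6, Chapter 7]. The sets on which $\mathcal P$ has a prescribed sign vector have $(N\Delta)^{O(q)}$ connected components in total, and these components are semialgebraic.
- **Projection** (Collins; see [6, Chapters 5 and 11]). There is a set $\mathcal P'$ of $(N\Delta)^{O(1)}$ polynomials of degree $O(\Delta^2)$ in the first $q-1$ variables with the following property. Let $A$ be a connected semialgebraic set on which $\mathcal P'$ has constant signs. Then $A\times\mathbb R$ splits into finitely many connected semialgebraic sets, each projecting onto $A$, on each of which $\mathcal P$ has constant signs.

For fixed $\theta$, the counting fact with $q=4$ gives $|\Sigma(\theta)|=(N\Delta)^{O(1)}$.

For the second assertion, apply the projection fact four times to eliminate $\alpha$. This gives $(N\Delta)^{O(1)}$ polynomials in $\theta$, of degree $\Delta^{O(1)}$. Let $A$ be a connected component of one of their sign sets.

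Lifting four times splits $A\times\mathbb R^4$ into sets on which $P_1,\dots,P_N$ have constant signs, each projecting onto all of $A$. Every $\theta\in A$ therefore has the same set $\Sigma(\theta)$, namely the sign vectors of these sets. By the counting fact with $q=d$, there are $(N\Delta)^{O(d)}$ choices of $A$. ∎
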